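# Unpack only the survivors: Kernel dictionary learning under arbitrary deletions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kernel ridge regression (KRR) on $n$ samples involves $n^2$ kernel values, but a small weighted subset of the data, a *dictionary*, can stand in for the whole matrix. Sampling by ridge leverage scores (RLS) gives a dictionary of size roughly the effective dimension $d$ [3]. Calandriello, Lazaric and Valko [1, 2] showed that their algorithm SQUEAK builds one in a single pass. It can discard points for good because new data only lowers the scores of old data.

This fails when samples can be withdrawn, as in machine unlearning [8]. After enough deletions any sample may be the last representative of its direction, so a method that only keeps a subset must keep a constant fraction of the data.

For graphs, Kapralov et al. [4] overcame the same obstacle with linear sketches. Their method extends to $d$-dimensional rows from a known list of polynomial length and uses $\widetilde O(d)$ words. However, its decoder tests every possible row, which means $2^b$ tests for $b$-bit inputs, and the later fast decoder [5] relies on graph structure. Turnstile row samplers [6, 7] run in polynomial time, but they need explicit features and store at least one $d$-dimensional vector per sampled row. This is at least $d^2$ numbers, as many as there are samples in the common regime $d\approx\sqrt n$.

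We introduce UNPACK, a single-pass, polynomial-time algorithm that supports any number of deletions and accesses the kernel only through evaluations. At constant accuracy it uses
$$\widetilde O\big(db+d^{3/2}b^{1/2}\big)\ \text{bits},$$
and with high probability it returns exactly the dictionary that an offline RLS sampler would build from the surviving points. We also prove that this bound is optimal in both $d$ and $b$, up to logarithms, among linear sketches whose decoder evaluates at most $2^{b/2}$ feature vectors. In particular, the near-linear space and fast decoding available for graphs cannot both be achieved by such sketches for general features.

## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ without a subscript denotes a sufficiently large absolute constant, which may change between uses. The parameters are $0<\gamma\le n$ and $0<\varepsilon,\delta\le 1/2$, and $\widetilde O$ hides powers of
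$$\ell=\Big\lceil\log_2\frac{2nb}{\varepsilon\delta\min\{\gamma,1\}}\Big\rceil .$$
An event holds *w.h.p.* if it fails with probability at most $2^{-c\ell}$, where $c$ can be made as large as needed by adjusting the other constants.

**Streams with deletions.** The stream has at most $n$ insertions and is fixed independently of the algorithm's randomness. The $t$-th insertion presents a *record* $(t,x_t)$ with $x_t\in\{0,1\}^b$. A deletion presents a currently active record again. We denote the set of active indices by $\mathcal A$.

The kernel satisfies $\mathcal K(x,x)\le1$ and is available through an oracle that returns its values to $O(\ell)$ bits. We write $\phi_t$ for the feature vector of $x_t$, $K_{\mathcal A}$ for the kernel matrix, and $C_{\mathcal A}=\sum_{t\in\mathcal A}\phi_t\phi_t^\top$. Operators act on the span of the $\phi_t$.

**Ridge leverage scores.** The RLS of $t\in\mathcal A$ is $\phi_t^\top(C_{\mathcal A}+\gamma I)^{-1}\phi_t$, and the scores sum to $d_{\rm eff}(\gamma)_{\mathcal A}$. We set $d=1+d_{\rm eff}(\gamma)_{[n]}$, computed on all inserted records.

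**Definition 1** ([2]). A dictionary $\mathcal I$ is a set of active records with weights $w_t>0$. Let $\widetilde C=\sum_{t\in\mathcal I}w_t\phi_t\phi_t^\top$. The dictionary is *$(\varepsilon,\gamma)$-accurate* if
$$-\varepsilon(C_{\mathcal A}+\gamma I)\preceq \widetilde C-C_{\mathcal A}\preceq\varepsilon(C_{\mathcal A}+\gamma I).$$

An accurate dictionary estimates every RLS within a factor $1\pm O(\varepsilon)$. Its regularized Nyström matrix $\widetilde K$ is also a $\gamma$-approximation in the sense of [1]. Indeed, if $\Phi$ has the active features as columns, then
$$0\preceq K_{\mathcal A}-\widetilde K=\gamma\,\Phi^\top(\widetilde C+\gamma I)^{-1}\Phi\preceq\frac{\gamma}{1-\varepsilon}K_{\mathcal A}(K_{\mathcal A}+\gamma I)^{-1}.$$

**An offline sampler.** Our target is the following procedure, which has access to all active records. It lowers the regularization geometrically, as in [4, 9, 10], and encodes its random choices as scaling factors, as in precision sampling [11].

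Let $R=1+\lceil\log_2(n/\gamma)\rceil$, $\gamma_j=2^{R-j}\gamma$, $\kappa=C\ell$ and $q=C\ell/\varepsilon^2$. For each round $j\in[R]$, independently, draw $C\ell$-wise independent *levels* $\omega_{j,t}\in\{1,4,\dots,4^\kappa\}$ with $\Pr(\omega_{j,t}\ge4^i)=4^{-i}$. Starting from $\mathcal I_0=\emptyset$, round $j$ sets
$$B_j=(\widetilde C_{j-1}+\gamma_{j-1}I)^{-1},\qquad s_t=\phi_t^\top B_j\phi_t .$$
It rounds $qs_t$ deterministically to a power $p_t\in[4^{-\kappa},1]$ of $1/4$ such that
$$\min\{1,qs_t\}\le p_t\le\max\{8qs_t,4^{-\kappa}\},$$
and keeps
$$\mathcal I_j=\{t\in\mathcal A:\ \omega_{j,t}\,p_t\ge1\},\qquad w_t=1/p_t. \tag{1}$$

**Proposition 1.** For fixed $\mathcal A$, w.h.p. every $\mathcal I_j$ with $j\ge1$ is $(\varepsilon,\gamma_j)$-accurate and has size $O(q(1+d_{\rm eff}(\gamma)_{\mathcal A}))$. Moreover,
$$\tfrac13(C_{\mathcal A}+\gamma_jI)^{-1}\preceq B_j\preceq2(C_{\mathcal A}+\gamma_jI)^{-1}. \tag{2}$$

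## 3 Dictionary learning under deletions

UNPACK (Alg. 1) recovers the sets (1) without storing the active records. It has two components: **1)** short feature vectors that can be recomputed at deletion time, and **2)** a sketch that reveals the bits of an important record without reconstructing its feature vector. The proofs are in App. A.

**1) Recomputable features.** We keep a growing list $\mathcal J$ of records, called *anchors*, which deletions do not affect. Let $\theta=\gamma/(C\ell)$ and $\lambda=\theta/n$. For numerical stability, anchors are selected using the features $\phi'_t=(\phi_t,\sqrt\lambda\,e_t)$, whose Gram matrix is $K'=K_{[n]}+\lambda I$.

Let $\rho_t$ be the squared distance from $\phi'_t$ to the span of the earlier anchors. Record $t$ becomes an anchor with a probability $\pi_t$ satisfying
$$\min\{1,\rho_t/\theta\}\le\pi_t\le\min\{1,2\rho_t/\theta\}.$$
This is online residual sampling [13], a randomized form of the approximate linear dependence test [12].

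Let $\mathcal J_t$ be the anchors with index at most $t$, and define
$$a_t=(K'_{\mathcal J_t,\mathcal J_t})^{-1}K'_{\mathcal J_t,t},\qquad \psi_t=\sum_{s\in\mathcal J_t}[a_t]_s\,\phi_s,\qquad r_t=\phi_t-\psi_t .$$
We compute $a_t$ deterministically on a fixed grid, with $\ell_1$ error at most $\sqrt{\gamma/(4n)}$, and $\psi_t$ uses this rounded vector. A deletion can therefore reproduce $a_t$ bit for bit.

**Lemma 1.** W.h.p., $|\mathcal J_n|=O(d\ell^2)$, $\sum_t r_tr_t^\top\preceq\gamma I$ and $\sum_t\|r_t\|^2=O(\gamma d\ell)$.

Put $\eta=1/(32q)$, and let $\bar\rho_t\in[\|r_t\|^2,\|r_t\|^2+\gamma/n]$ be a computed estimate. For each round $j$, we store the active records with $\omega_{j,t}\bar\rho_t\ge\eta\gamma$ explicitly, in a *reserve* $\mathcal R_j$. We will show that every other record of $\mathcal I_j$ satisfies
$$g_t:=\omega_{j,t}\,\psi_t^\top B_j\psi_t\ge\eta .$$
These are the records that the sketch must find. We write $\tilde g_t$ for a deterministic estimate of $g_t$ with error at most $\eta/100$.

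**2) Pilot and payload sketches.** Index $t$ belongs to *group* $m$ if $m$ is the smallest power of two with $m\ge\max\{1,|\mathcal J_t|\}$. We then view $a_t$ as a vector of $\mathbb R^m$. Groups are opened as needed, so $d$ need not be known in advance.

Let $c_{t,i}\in\{\pm1\}$ encode the $i$-th bit of $x_t$, and set
$$\Xi=\lceil C\ell/\eta\rceil,\qquad L_0=C\,\Xi\,\lceil\sqrt{mb}\,\rceil,\qquad L_1=C\,\Xi\,\lceil\sqrt{m/b}\,\rceil .$$
For each round and each group, we maintain $C\ell$ independent copies of the vectors
$$U_k=\sum_t\sigma_k(t)\sqrt{\omega_{j,t}}\;a_t,\qquad V_{i,l}=\sum_t\sigma'_l(t)\,c_{t,i}\sqrt{\omega_{j,t}}\;a_t, \tag{3}$$
for $k\in[L_0]$, $l\in[L_1]$ and $i\in[b]$. The sums run over the active indices of the group. The sign functions $\sigma_k,\sigma_l'$ are mutually independent, and each takes pairwise independent uniform values. The copies share the levels and differ only in the signs.

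Once $\mathcal I_{j-1}$ is known, we can evaluate $\langle a,a'\rangle_j=(\Phi_{\mathcal J}a)^\top B_j(\Phi_{\mathcal J}a')$, where $\Phi_{\mathcal J}$ has the anchor features as columns. Our estimator for bit $i$ of record $t$ is
$$E_{t,i}=\Big\langle \frac1{L_0}\sum_k\sigma_k(t)U_k,\ \frac1{L_1}\sum_l\sigma'_l(t)V_{i,l}\Big\rangle_j . \tag{4}$$

**Lemma 2.** Suppose that the sums (3) run over a fixed set $\mathcal T$ in group $m$. Let $v_t=\sqrt{\omega_{j,t}}B_j^{1/2}\psi_t$ for $t\in\mathcal T$, and $v_t=0$ otherwise. If $\sum_tv_tv_t^\top\preceq\Lambda I$, then over the random signs
$$\mathbb E\,E_{t,i}=c_{t,i}\|v_t\|^2,\qquad \operatorname{Var}E_{t,i}\le\Lambda\|v_t\|^2\Big(\frac1{L_0}+\frac1{L_1}\Big)+\frac{m\Lambda^2}{L_0L_1}.$$

Each argument of (4) is a noisy copy of the feature vector of $t$. Making either copy accurate would take about $m$ sums, and hence $m^2$ numbers. Their inner product is already accurate when $L_0L_1\gtrsim m$. Since all $b$ bits share the pilots $U_k$, about $b+\sqrt{mb}$ sums suffice. The idea of correlating pilots with data comes from multi-antenna communication [15], where a related quadratic gain is known for activity detection [16].

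> **Algorithm 1: UNPACK**
>
> **Insert** $(t,x_t)$. Add the record to $\mathcal J$ with probability $\pi_t$, and compute $a_t$. For every round $j$, add its terms to (3), and add it to $\mathcal R_j$ if $\omega_{j,t}\bar\rho_t\ge\eta\gamma$.
>
> **Delete** $(t,x_t)$. Recompute $a_t$, subtract its terms from (3), and remove the record from the reserves.
>
> **Extract.** Set $\mathcal I_0=\emptyset$. For $j=1,\dots,R$:
> 1. Initialize the candidate set $\mathcal C=\mathcal R_j$.
> 2. For each group, work on a scratch copy of its round-$j$ sketches. For $\Theta=2^{C\ell}\eta,\dots,2\eta,\eta$:
>    - For each index $t$ of the group, compute the medians $\widehat E_{t,i}$ of (4) over the independent copies.
>    - If $|\widehat E_{t,1}|\ge\Theta/4$, read $x_t$ from the signs of $\widehat E_{t,1},\dots,\widehat E_{t,b}$.
>    - After this scan, take the records just read that have $\tilde g_t\ge\Theta/2$. Add them to $\mathcal C$ and subtract their terms from the scratch sketches.
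> 3. Form $\mathcal I_j$ by applying rule (1) to $\mathcal C$.
>
> Return $\mathcal I_R$.

**Theorem 1.** For any kernel and any stream as in Sec. 2, with probability at least $1-\delta$ the following hold after every update.

**(1)** Extract returns exactly the dictionary of the offline sampler, run on the active records with the same levels.

**(2)** This dictionary is $(\varepsilon,\gamma)$-accurate and has $O\big(\ell\,\varepsilon^{-2}(1+d_{\rm eff}(\gamma)_{\mathcal A})\big)$ records.

**(3)** The memory, including random seeds and the workspace of Extract, is
$$\widetilde O\big(\varepsilon^{-2}(db+d^{3/2}b^{1/2})\big)\ \text{bits}.$$
An update takes time $\mathrm{poly}(d,b,\ell,1/\varepsilon)$, and Extract takes time $n\cdot\mathrm{poly}(d,b,\ell,1/\varepsilon)$.

The dictionary of SQUEAK already occupies $\widetilde O(\varepsilon^{-2}db)$ bits. Up to logarithms, deletions therefore cost no extra memory when $b\ge d$, and a factor $\sqrt{d/b}$ otherwise. By **(1)**, the output is within total variation $\delta$ of the result of retraining on the survivors, which is the guarantee asked of a learning–unlearning scheme [8]. The same holds for a regressor, with no second pass over the data.

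**Corollary 1.** Suppose that each record includes a label $y_t\in[-1,1]$, and let
$$\mathcal L(f)=\sum_{t\in\mathcal A}(f(x_t)-y_t)^2+\gamma\|f\|^2$$
on the reproducing kernel Hilbert space. With the probability and resources of Thm. 1, UNPACK returns a dictionary whose weighted objective $\widetilde{\mathcal L}$ satisfies $|\widetilde{\mathcal L}(f)-\mathcal L(f)|\le\varepsilon(\mathcal L(f)+1/n)$ for all $f$. The minimizer $\tilde f$ of $\widetilde{\mathcal L}$ thus satisfies $\mathcal L(\tilde f)\le(1+4\varepsilon)\min\mathcal L+4\varepsilon/n$.

## 4 A matching lower bound for linear sketches

We now give the algorithm explicit features, through an oracle $\phi$ that maps records to the unit ball of $\mathbb R^d$. In this section $d$ is the feature dimension, which bounds the effective dimension. The features may depend on the whole record $(t,x)$, which amounts to lengthening the inputs by $\log_2n$ bits.

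**Definition 2.** A *linear sketch* with $S$ measurements and precision $w$ is a random family of matrices $G(t,x)\in\mathbb R^{S\times d}$ of norm at most $2^w$, independent of $\phi$ and of the data. Its decoder receives $G$ and the coordinatewise rounding to integers of
$$Y=\sum_{t\in\mathcal A}G(t,x_t)\,\phi(t,x_t)+\zeta,\qquad\zeta\sim\mathcal N(0,I_S).$$
The decoder has unlimited computation and may evaluate $\phi$ at $T$ adaptively chosen records. The sketch is *correct* if, for every $\phi$ and every dataset, the decoder returns a $(1/2,\gamma)$-accurate dictionary with probability at least $2/3$.

The noise and rounding express that measurements have finite precision. With explicit features UNPACK needs neither anchors nor reserves. It is then a correct linear sketch with $w=O(\ell)$, polynomial $T$, and $S=\widetilde O(db+d^{3/2}b^{1/2})$ (App. A.5).

**Theorem 2.** There is a constant $c>0$ such that the following holds for all large even $d$. Let $n=d^{14}$, $\gamma=d^{-3}$ and $b,w\le d$, and suppose that $b'=b-\log_2(T+n)\ge40$.

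**(1)** Every correct linear sketch has $S\ge c\,d^{3/2}\sqrt{b'}/\ln d$.

**(2)** If the decoder also receives any $d^3$ bits computed from the records without access to $\phi$, then still $S\ge c\,d^{3/2}/\ln d$.

When $T+n\le2^{b/2}$, part **(1)** matches the second term of Thm. 1. The first term is necessary for every algorithm: if $\phi(t,x)=e_t$ for $t\le d$ and $\gamma<1$, an accurate dictionary must reproduce all $d$ records, and hence $db$ arbitrary bits. Part **(2)** shows that adding uniform samplers or sparse recovery structures on the raw inputs does not lower the exponent $3/2$.

The hard instance is a regression problem with one outlier. Half of each feature vector is a large, unknown linear function of the other half, plus a small residual, and one record has a much larger residual. A sketch can cancel the unknown function in only about $S/d$ linear combinations of the records. These combinations carry $\widetilde O((S/d)^2/d)$ bits about the outlier. App. B makes this argument precise.

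## 5 Discussion

| Method | Access | Deletions | Memory | Decoding |
|---|---|---|---|---|
| Store the data | kernel | yes | $nb$ | polynomial |
| SQUEAK [1], dictionary only | kernel | no | $db$ | polynomial |
| Kapralov et al. [4], for $b=O(\log d)$ | features | yes | $d$ | tests all inputs |
| Turnstile row sampling [6, 7] | features | yes | $\ge d^2$ | polynomial |
| **UNPACK** | kernel | yes | $db+d^{3/2}b^{1/2}$ | polynomial |
| **Lower bound, linear sketches** | features | yes | $db+d^{3/2}b^{1/2}$ | $T+n\le2^{b/2}$ |

*Table 1: Memory at constant accuracy and logarithmic precision, up to logarithmic factors.*

Table 1 places the results among earlier methods. To our knowledge, no earlier single-pass algorithm maintained an RLS dictionary of a general kernel under deletions in sublinear memory. Even with explicit features, we know of no earlier general method that combined subquadratic memory with decoding time polynomial in $b$. Together with [4], Thm. 2 shows a gap between what a linear sketch contains and what can be extracted from it efficiently. For $b=\Theta(\log d)$, exhaustive search needs $\widetilde O(d)$ measurements, while a decoder that avoids it needs $\widetilde\Theta(d^{3/2})$.

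The results have several limits. The lower bound concerns sketches that are linear in the features and the two-sided accuracy of Def. 1; we do not prove it for arbitrary streaming algorithms. The memory bound of Thm. 1 depends on the effective dimension of all inserted points, although the size of the output depends only on the survivors. Deleted records can remain in memory as anchors, so the unlearning guarantee applies to the output and not to the internal state. Finally, the stream may not adapt to earlier outputs.

## A Proofs of the upper bound

### A.1 Concentration and arithmetic

We use two results from [17]. The first is the matrix Bernstein inequality. If $X_t$ are independent, centered, symmetric matrices of order at most $n$, with $\|X_t\|\le\rho$ and $\|\sum_t\mathbb EX_t^2\|\le\sigma^2$, then
$$\Pr\Big(\Big\|\sum_tX_t\Big\|\ge u\Big)\le2n\exp\Big(\frac{-u^2/2}{\sigma^2+\rho u/3}\Big).$$
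The second is a consequence of Lieb's theorem: $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ for a fixed symmetric $H$ and a random symmetric $X$.

**Lemma 3.** Let $p\ge\ln(2n)$ be even. If the matrices $X_t$ above are only $p$-wise independent, then $\|\sum_tX_t\|\le C(\sigma\sqrt p+\rho p)$ with probability at least $1-ne^{-p}$.

*Proof.* Under full independence, integrating the tail gives $\mathbb E\operatorname{tr}(\sum_tX_t)^p\le n\,[C(\sigma\sqrt p+\rho p)]^p$. Each term in the expansion of the left side involves at most $p$ matrices, so its value is the same under $p$-wise independence. Apply Markov's inequality. ∎

Besides sums and products, the algorithm only solves linear systems. Their matrices are $K'_{\mathcal J_t,\mathcal J_t}$ and the matrix inverted in the identity
$$B_j=\gamma_{j-1}^{-1}\Big(I-\Phi_{\mathcal I}\big(K_{\mathcal I}+\gamma_{j-1}W^{-1}\big)^{-1}\Phi_{\mathcal I}^\top\Big),\qquad \mathcal I=\mathcal I_{j-1},\quad W=\operatorname{diag}(w_t).$$
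All their eigenvalues lie in $[2^{-O(\ell)},2^{O(\ell)}]$. Rounding the entries to $O(\ell)$ bits therefore gives any required accuracy $2^{-O(\ell)}$. This suffices for $a_t$, $\bar\rho_t$, $\tilde g_t$, $p_t$ and (4). It also suffices for $\pi_t$, because $\rho_t\ge\lambda$.

A rounded system of order $N$ can be solved in time $\mathrm{poly}(N,\ell)$ with $\widetilde O(N)$ bits, recomputing matrix entries when they are needed. By Cramer's rule, it is enough to compute integer determinants of $O(N\ell)$ bits, one at a time. Berkowitz's recursion [18] computes a determinant modulo a prime through matrix–vector and polynomial products, holding $O(N)$ residues. Incremental Chinese remaindering over $O(N\ell)$ small primes gives the integer. Each coordinate of the solution is then rounded and stored. No $N\times N$ matrix is ever held in memory.

### A.2 Proof of Proposition 1

Since $C_{\mathcal A}\preceq nI\preceq\gamma_0I$, the empty dictionary is $(1/2,\gamma_0)$-accurate. Condition on a $(1/2,\gamma_{j-1})$-accurate $\mathcal I_{j-1}$. Then (2) follows from $\gamma_{j-1}=2\gamma_j$.

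Let $z_t=(C_{\mathcal A}+\gamma_jI)^{-1/2}\phi_t$, so that $\sum_{t\in\mathcal A}z_tz_t^\top\preceq I$ and $\|z_t\|^2\le3s_t$. The matrices
$$X_t=(\mathbf 1\{t\in\mathcal I_j\}/p_t-1)\,z_tz_t^\top$$
are centered and vanish when $p_t=1$. They satisfy Lemma 3 with $\rho=\sigma^2=3/q$, which gives $(\varepsilon,\gamma_j)$-accuracy w.h.p.

By (2), $\sum_{t\in\mathcal A}p_t\le16q\,d_{\rm eff}(\gamma)_{\mathcal A}+1$, and the scalar case of Lemma 3 bounds $|\mathcal I_j|$. Induction over $j$ completes the proof. ∎

### A.3 Proof of Lemma 1

Let $P_t$ be the projection onto the span of $\{\phi'_s:s\in\mathcal J_t\}$, and let $r'_t=(I-P_{t-1})\phi'_t$, so that $\rho_t=\|r'_t\|^2$. If $\pi_t<1$, set
$$X_t=\mathbf 1\{t\in\mathcal J_t\}\,\frac{r'_tr_t'^\top}{\pi_t\theta}.$$
Otherwise set $X_t=0$. Then $0\preceq X_t\preceq I$. The residuals $r'_t$ of the anchors are mutually orthogonal, so $\sum_tX_t\preceq I$ always.

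Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\mathbb E_{t-1}e^{-X_t}\preceq-\frac12\mathbb E_{t-1}X_t$. By Lieb's inequality,
$$\operatorname{tr}\exp\sum_{s\le t}\big(\tfrac12\mathbb E_{s-1}X_s-X_s\big)$$
is a supermartingale starting at $n$. Markov's inequality gives $\frac12\sum_t\mathbb E_{t-1}X_t\preceq\sum_tX_t+O(\ell)I$ w.h.p. By the choice of $\theta$,
$$\sum_{t:\,\pi_t<1}r'_tr_t'^\top\preceq O(\theta\ell)\,I\preceq\frac\gamma4I. \tag{5}$$

Write $P^\perp=I-P_{t-1}$ and $C'_{t-1}=\sum_{s<t}\phi'_s\phi_s'^\top$. For $s<t$, the vector $P^\perp\phi'_s$ is zero if $s$ is an anchor. Otherwise $\pi_s<1$ and it equals $P^\perp r'_s$. Thus (5) gives $P^\perp(C'_{t-1}+\gamma I)P^\perp\preceq2\gamma I$, which is equivalent to $P^\perp\preceq2\gamma(C'_{t-1}+\gamma I)^{-1}$.

With $u_t=\phi_t'^\top(C'_{t-1}+\gamma I)^{-1}\phi'_t$, we obtain
$$\pi_t\le\frac{4\gamma}\theta\min\{1,u_t\}\le\frac{8\gamma}\theta\ln(1+u_t).$$
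As in [14], the logarithms telescope:
$$\sum_t\ln(1+u_t)=\ln\det(I+K'/\gamma)\le\ln\det(I+K_{[n]}/\gamma)+1=O(d\ell).$$
The last step applies $\ln(1+x)\le\frac x{1+x}(1+\ln(1+x))$ to each eigenvalue. Hence $\sum_t\pi_t=O(d\ell\gamma/\theta)=O(d\ell^2)$. Since $\exp(|\mathcal J_t|-2\sum_{s\le t}\pi_s)$ is a supermartingale, $|\mathcal J_n|=O(d\ell^2)$ w.h.p. Also,
$$\sum_{t:\,\pi_t<1}\rho_t\le\theta\sum_t\pi_t=O(\gamma d\ell).$$

Before rounding, $r_t$ is zero for an anchor and is the first component of $r'_t$ otherwise. Rounding changes the matrix $[r_1,\dots,r_n]$ by at most $\sqrt\gamma/2$ in Frobenius norm. Together with (5) and the last display, this gives both bounds on the $r_t$. ∎

### A.4 Proof of Lemma 2

After applying $B_j^{1/2}\Phi_{\mathcal J}$, the two arguments of (4) become $v_t+\xi$ and $c_{t,i}v_t+\xi'$, where
$$\xi=\sum_{s\ne t}\alpha_sv_s,\qquad\alpha_s=\frac1{L_0}\sum_k\sigma_k(t)\sigma_k(s).$$
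The vector $\xi'$ is defined in the same way from the $\sigma'_l$ and the vectors $c_{s,i}v_s$.

The $\alpha_s$ are centered and uncorrelated, with variance $1/L_0$. So $\xi$ and $\xi'$ are independent centered vectors in a space of dimension at most $m$, with covariances at most $\Lambda I/L_0$ and $\Lambda I/L_1$. The estimation error is
$$v_t^\top\xi'+c_{t,i}\,v_t^\top\xi+\xi^\top\xi'.$$
Its three terms are centered and uncorrelated. Their variances are at most $\Lambda\|v_t\|^2/L_1$, $\Lambda\|v_t\|^2/L_0$ and $m\Lambda^2/(L_0L_1)$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

Fix a time and a round $j$. Let $B_j$ be the matrix of the *offline* sampler, which does not depend on the anchors, the signs or the levels of round $j$. Condition on anchors satisfying Lemma 1 and on a $B_j$ satisfying (2).

**The candidates suffice.** W.h.p. no level equals $4^\kappa$. Then each $t\in\mathcal I_j$ has $p_t>4^{-\kappa}$, and so $8q\,\omega_{j,t}s_t\ge1$. Since $B_j\preceq I/\gamma$,
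$$4\eta\le\omega_{j,t}s_t\le2g_t+2\omega_{j,t}\|r_t\|^2/\gamma .$$
Therefore $t\in\mathcal R_j$ or $g_t\ge\eta$.

**Each stage has bounded interference.** Fix a group $m$ and a threshold $\Theta$. Let $\mathcal T_\Theta$ be the active indices of the group with $\tilde g_t<\Theta$, and put $z_t=B_j^{1/2}\psi_t$. By Lemma 1, $\sum_{t\in\mathcal A}\psi_t\psi_t^\top\preceq2(C_{\mathcal A}+\gamma I)$. With (2), this gives $\sum_{t\in\mathcal A}z_tz_t^\top\preceq4I$.

The matrix $\mathbf 1\{t\in\mathcal T_\Theta\}\,\omega_{j,t}z_tz_t^\top$ depends only on the level of $t$ and has norm at most $2\Theta$. Since $\mathbb E\,\omega_{j,t}\le\kappa+1$, the means of these matrices sum to at most $4(\kappa+1)I$. Lemma 3, with $\rho=2\Theta$ and $\sigma^2=8\Theta(\kappa+1)$, gives w.h.p.
$$\sum_{t\in\mathcal T_\Theta}\omega_{j,t}z_tz_t^\top\preceq O(\ell(1+\Theta))\,I\preceq\Xi\,\Theta\,I. \tag{6}$$

The set $\mathcal T_\Theta$ is independent of the signs, so Lemma 2 applies to its sketch with $\Lambda=\Xi\Theta$. By the choice of $L_0,L_1$ and Chebyshev's inequality, each copy of (4) has error at most $\Theta/40$ with probability at least $9/10$. Taking medians and allowing for arithmetic error, w.h.p.
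$$\big|\widehat E_{t,i}-c_{t,i}\,g_t\,\mathbf 1\{t\in\mathcal T_\Theta\}\big|\le\Theta/20\qquad\text{for all }t,i. \tag{7}$$

**Decoding is exact.** Suppose that Extract has reproduced $\mathcal I_{j-1}$. We show by induction that stage $\Theta$ starts with the sketch of $\mathcal T_\Theta$. This holds at the first stage, because $\tilde g_t\le2^{O(\ell)}$.

By (7), an index that passes the test $|\widehat E_{t,1}|\ge\Theta/4$ lies in $\mathcal T_\Theta$ and has $g_t\ge\Theta/5$. All its bits are therefore read correctly. Conversely, every $t\in\mathcal T_\Theta$ with $\tilde g_t\ge\Theta/2$ has $g_t\ge0.49\,\Theta$ and passes the test. The stage thus removes exactly $\mathcal T_\Theta\setminus\mathcal T_{\Theta/2}$.

After the last stage, $\mathcal C$ contains only active records, including all those with $g_t\ge\eta$. Hence Extract reproduces $\mathcal I_j$. A union bound over the $2^{O(\ell)}$ choices of time, round, group, threshold, index and bit proves **(1)**. Part **(2)** is Proposition 1.

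**Resources.** Before rounding, $\lambda\|a_t\|^2\le\|\phi'_t\|^2$. So every entry of (3) is stored exactly in $O(\ell)$ bits. One copy for group $m$ has
$$m(L_0+bL_1)=O\big(\Xi\,(mb+m^{3/2}b^{1/2})\big)$$
entries. Here $m=\widetilde O(d)$ and $\Xi=\widetilde O(\varepsilon^{-2})$, and there are $O(\ell^3)$ copies in total. Each sign function needs a seed of $O(\ell)$ bits, and the levels need $\mathrm{poly}(\ell)$ bits.

Record $t$ enters $\mathcal R_j$ with probability at most $\bar\rho_t/(\eta\gamma)$. By Lemmas 1 and 3, each reserve has $\widetilde O(d/\varepsilon^2)$ records w.h.p. Taking the trace in (6), whose left side has rank at most $m$, shows that a stage reads $O(m\Xi)$ records. Together with A.1, this proves **(3)**. ∎

**Proof of Corollary 1.** Let $\beta^2=1/(n\max\{1,\gamma\})$. Run UNPACK with the kernel $(\beta^2\mathcal K(x,x')+yy')/2$ and regularization $\beta^2\gamma/2$. This changes $\ell$ by at most a constant factor. By eigenvalue interlacing, the rank-one term raises the effective dimension by at most one. The features are $(\beta\phi_t,y_t)/\sqrt2$, and testing Def. 1 on the vector $(f/\beta,-1)$ gives
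$$|\widetilde{\mathcal L}(f)-\mathcal L(f)|\le\varepsilon(\mathcal L(f)+\beta^2\gamma).$$
Apply this to the minimizers of $\mathcal L$ and $\widetilde{\mathcal L}$. ∎

**Explicit features.** If $\phi_t\in\mathbb R^d$ with $d\le n$, take $a_t=\psi_t=\phi_t$ and a single group with $m=d$. Multiplying (3) by $2^{C\ell}$ gives a sketch as in Def. 2. After rescaling, the noise and rounding change each estimate by less than $\eta/100$ w.h.p., so (7) still holds. The decoder evaluates $\phi$ only at records that it has read.

## B Proof of Theorem 2

We may assume that $S\le d^2$. All asymptotics are for $d\to\infty$.

### B.1 The hard instance

Let $D=d/2$ and $\nu=C_1\ln d$, for a large constant $C_1$. Draw $\vartheta\in[0,\sqrt D]$ with density $2\vartheta/D$, and draw a $D\times D$ standard Gaussian matrix $Z_0$. Set
$$Z=\vartheta Z_0,\qquad M=\begin{pmatrix}I&0\\ Z&I\end{pmatrix}.$$
All $n$ records are active, with independent uniform $x_t\in\{0,1\}^b$. Choose a uniform index $t^*$, and call $(t^*,x_{t^*})$ the *outlier*. With independent standard Gaussian vectors $\xi_{t,x}\in\mathbb R^d$ and $\chi\in\mathbb R^D$, define
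$$\phi(t^*,x_{t^*})=\sqrt{\nu/D}\,(0,\chi),\qquad\phi(t,x)=M\xi_{t,x}/\sqrt n\quad\text{for all other }(t,x).$$
We abbreviate $\xi_t=\xi_{t,x_t}$.

With probability $1-o(1)$ we have $\|Z_0\|\le3\sqrt D$, hence $\|M^{\pm1}\|\le2d$, and all $n2^b$ features have norm at most $\sqrt{2\nu}$. Dividing them by $\sqrt{2\nu}$ gives an admissible instance. We absorb this factor into $G$ and work with the unscaled features. The regularization then becomes $\gamma'=2\nu\gamma\le1/(4d^2)$.

**The outlier must be returned.** Change coordinates by $M^{-1}$. The ordinary features become $z_t=\xi_t/\sqrt n$, the outlier's feature $z^*$ is unchanged, and the regularizer becomes $\gamma'M^{-1}M^{-\top}\preceq I$. Let $e=z^*/\|z^*\|$. With probability $1-o(1)$, Gaussian tail bounds give
$$\sum_{t\ne t^*}z_tz_t^\top\preceq2I,\qquad\frac\nu2\le\|z^*\|^2\le2\nu,\qquad(e^\top z_t)^2\le\frac{C_2\ln d}{d}\|z_t\|^2\quad(t\ne t^*),$$
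where $C_2$ does not depend on $C_1$. A $(1/2,\gamma')$-accurate dictionary without the outlier would satisfy
$$\frac{\nu/2-1}2\le e^\top\widetilde Ce\le\frac{C_2\ln d}d\operatorname{tr}\widetilde C\le\frac{C_2\ln d}d\cdot\frac32(3d+2\nu).$$
This is impossible when $C_1$ is large.

A correct decoder therefore outputs the outlier with probability at least $2/3-o(1)$. By averaging, fix $G$ and all other randomness of the algorithm. Let the decoder also query its at most $n$ output records, and never repeat a query. It then makes at most $T'=T+n=2^{b-b'}$ queries.

**Few active records can be found.** Call a query a *hit* if it is an active record. With probability $1-o(1)$, the rounded $Y$ has entries of magnitude at most $2^{2d}$. The decoder's input, including any side information, then lies in a fixed set of size at most $2^{4d^3}$.

Run the decoder on one fixed input from this set. Given the earlier answers and which queries were hits, each $x_t$ not yet hit is uniform on its unqueried values. So each query is a hit with conditional probability at most $2^{1-b}$. The probability of $h$ or more hits is at most $(T'2^{1-b})^h\le2^{-h}$.

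Take $h=5d^3$ and apply a union bound over the inputs. Let $\mathcal E$ be the event that the outlier is among the first $h$ hits. We have shown that
$$\Pr(\mathcal E)\ge2/3-o(1). \tag{8}$$

### B.2 The sketch sees the residuals through few combinations

Write $G_t=G(t,x_t)$. We first set aside the records that have a large influence on the sketch. For $\mathcal U\subseteq[n]$, let $\Gamma_{\mathcal U}=I+\frac1n\sum_{t\in\mathcal U}G_tG_t^\top$. Start from $\mathcal U=[n]$, and repeatedly remove an index with $\|\Gamma_{\mathcal U}^{-1/2}G_t\|^2/n>d^{-10}$.

Each removal lowers $\ln\det\Gamma_{\mathcal U}$ by at least $d^{-10}$, and $0\le\ln\det\Gamma_{\mathcal U}\le S\ln(1+4^w)\le2d^3$. So only $2d^{13}=o(n)$ indices can be removed. The final $\mathcal U$ depends only on $x_1,\dots,x_n$.

For $t\in\mathcal U$, define the $S\times D$ blocks $F_t,H_t$ by
$$\Gamma=\Gamma(Z)=I+\frac1n\sum_{t\in\mathcal U}G_tMM^\top G_t^\top,\qquad[F_t,\ H_t]=\Gamma^{-1/2}G_tM/\sqrt n .$$
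Since $\sum_t(F_tF_t^\top+H_tH_t^\top)\preceq I$, every $u\in\mathbb R^{\mathcal U}$ satisfies
$$\Big\|\sum_tu_tF_t\Big\|\le\|u\|,\qquad\Big\|\sum_tu_tH_t\Big\|\le\|u\|,\qquad\sum_t\|[F_t,H_t]\|_F^2\le S. \tag{9}$$
When $\|M^{\pm1}\|\le2d$, the choice of $\mathcal U$ also gives
$$\|[F_t,H_t]\|^2\le(2d)^4d^{-10}=16d^{-6}. \tag{10}$$

The outlier enters the sketch only through $H_{t^*}$. The next lemma shows that the matrices $H_t$ nearly lie in a space of dimension $L=\lceil S/D\rceil$.

**Lemma 4.** Fix $x_1,\dots,x_n$. Let $A$ be the Gram matrix $A_{st}=\operatorname{tr}(H_s^\top H_t)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then $\mathbb E_Z\sum_{l>L}\lambda_l\le2L$.

*Proof.* We bound the Laplacian of $f(Z)=\ln\det\Gamma(Z)$ from both sides. Put $X_{ij}=\sum_tH_te_ie_j^\top F_t^\top$. For real $u$,
$$\Gamma^{-1/2}\,\Gamma(Z+ue_ie_j^\top)\,\Gamma^{-1/2}=I+u(X_{ij}+X_{ij}^\top)+u^2\sum_tH_te_ie_i^\top H_t^\top .$$
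Therefore
$$\frac{\partial^2f}{\partial Z_{ij}^2}=2\sum_t\|H_te_i\|^2-2\|X_{ij}\|_F^2-2\operatorname{tr}(X_{ij}^2).$$
Let $A'_{st}=\operatorname{tr}(F_s^\top F_t)$. Summing over $i$ and $j$ gives the Laplacian
$$\nabla^2f=2D\operatorname{tr}A-2\operatorname{tr}(AA')-2\sum_{s,t}\langle F_s^\top H_t,\ F_t^\top H_s\rangle_F .$$

By (9), $0\preceq A'\preceq DI$ and $\operatorname{tr}A'\le DL$. Hence $\operatorname{tr}(AA')\le D\sum_{l\le L}\lambda_l$. By Cauchy–Schwarz, the last sum is at most
$$\sum_{s,t}\|F_s^\top H_t\|_F^2=\operatorname{tr}\Big(\sum_sF_sF_s^\top\sum_tH_tH_t^\top\Big)\le S.$$
We conclude that
$$\nabla^2f\ge2D\sum_{l>L}\lambda_l-2S. \tag{11}$$

The first and second derivatives of $f$ are bounded. Gaussian integration by parts gives $\frac{\mathrm d}{\mathrm d\vartheta}\mathbb Ef(\vartheta Z_0)=\vartheta\,\mathbb E\nabla^2f(\vartheta Z_0)$. Moreover, $\Gamma(Z)\preceq(1+\|Z\|)^2\Gamma(0)$ and $\mathbb E\|Z_0\|\le2\sqrt D$. Integrating against the density of $\vartheta$, we get
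$$\mathbb E_Z\nabla^2f=\frac2D\Big(\mathbb Ef(\sqrt DZ_0)-f(0)\Big)\le\frac{4S}D\ln(1+2D)\le S.$$
With (11), this gives $\mathbb E_Z\sum_{l>L}\lambda_l\le3S/(2D)\le 2L$. ∎

Let $\Pi$ be the projection onto $L$ leading eigenvectors of $A$. Split $H_t=H'_t+H''_t$, with $H'_t=\sum_s\Pi_{ts}H_s$. By (9), $\|H'_t\|^2\le\Pi_{tt}$, and these numbers sum to $L$. Also $\sum_t\|H''_t\|_F^2=\sum_{l>L}\lambda_l$.

Call $(x_1,\dots,x_n,Z,t^*)$ *typical* if $t^*\in\mathcal U$, $\|M^{\pm1}\|\le2d$ and
$$\|H'_{t^*}\|^2\le\frac{100L}n,\qquad\|H''_{t^*}\|_F^2\le\frac{200L}n,\qquad\|[F_{t^*},H_{t^*}]\|_F^2\le\frac{100S}n. \tag{12}$$
The index $t^*$ is uniform and independent of the other variables. By Markov's inequality and Lemma 4, the configuration is typical with probability at least $0.95$.

### B.3 The information available to the decoder

Condition on a typical configuration and on all the $\xi_{t,x}$ except the $\xi_t$ with $t\in\mathcal U$. Stack $\zeta$ and $(\xi_t)_{t\in\mathcal U\setminus\{t^*\}}$ into a standard Gaussian vector $\bar\xi$. Then
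$$Y=y_0+N\bar\xi+u,$$
where $y_0$ and $N$ are fixed and $u$ is the contribution of record $t^*$. By (10), $\Gamma_-:=NN^\top\succeq\Gamma/2$.

The *transcript* consists of $Y$ and the answers to the queries. We stop it at the $h$-th hit, or just before record $t^*$ is answered if this comes first. It determines $\mathcal E$. We compare its law in three experiments:

- under $\mathbb P$, $u$ is the contribution of the outlier;
- under $\mathbb Q_0$, $u=0$;
- under $\mathbb Q_1$, record $t^*$ is ordinary, so that $u=G_{t^*}M\xi_{t^*}/\sqrt n$.

**Lemma 5.** Under this conditioning, $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_0)\le C\nu^2L^2/D+o(1)$ and $\mathrm{KL}(\mathbb Q_1\|\,\mathbb Q_0)=o(1)$.

*Proof.* In both cases $u$ is a centered Gaussian independent of $\bar\xi$. Let $\Delta$ be the covariance of $\Gamma_-^{-1/2}u$. The divergence between the laws of $Y$ is
$$\Psi(\Delta)=\tfrac12\big(\operatorname{tr}\Delta-\ln\det(I+\Delta)\big).$$

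It remains to bound the divergence of the answers given $Y$. By convexity, we may also condition on $u$ in the first law. Under both laws, $\bar\xi$ is then Gaussian with covariance $I-\Omega$, where $\Omega=N^\top\Gamma_-^{-1}N$ is a projection. The two means differ by $\mu=N^\top\Gamma_-^{-1}u$, which satisfies $\Omega\mu=\mu$ and $\mathbb E\|\mu\|^2=\operatorname{tr}\Delta$.

An answer is either fixed by the conditioning or reveals one block $\xi_t$ of $\bar\xi$. For any set $\mathcal H$ of at most $h$ such blocks, (10) gives
$$\|\Omega_{\mathcal H\mathcal H}\|\le32hd^{-6}=160d^{-3}\le\tfrac12 .$$
Since the covariances agree, the conditional divergence of each newly revealed block depends on which blocks were revealed before, but not on their values. Along any adaptive sequence of queries, these divergences therefore add up to
$$\tfrac12\,\mu_{\mathcal H}^\top(I-\Omega_{\mathcal H\mathcal H})^{-1}\mu_{\mathcal H}\le\|\mu_{\mathcal H}\|^2\le\|\Omega_{\mathcal H\mathcal H}\|\,\|\mu\|^2,$$
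where $\mathcal H$ is the final set of revealed blocks. By the chain rule, the total divergence is at most
$$\Psi(\Delta)+160d^{-3}\operatorname{tr}\Delta .$$

For $\mathbb Q_1$, (12) gives $\operatorname{tr}\Delta\le200S/n=o(1)$, which proves the second claim.

For $\mathbb P$, we have $\Delta=\frac{\nu n}DJH_{t^*}H_{t^*}^\top J^\top$, where $J=\Gamma_-^{-1/2}\Gamma^{1/2}$ satisfies $\|J\|^2\le2$. By (12), $\operatorname{tr}\Delta=O(\nu d)$, so the second term above is $o(1)$. Splitting $H_{t^*}=H'_{t^*}+H''_{t^*}$ gives $\Delta\preceq\Delta'+\Delta''$, for positive semidefinite matrices with
$$\operatorname{rank}\Delta'\le D,\qquad\|\Delta'\|\le400\nu L/D,\qquad\operatorname{tr}\Delta''\le800\nu L/D .$$
Both $\Psi$ and $\ln\det$ are monotone in the semidefinite order, and $x-\ln(1+x)\le x^2/2$. Hence
$$\Psi(\Delta)\le\Psi(\Delta')+\tfrac12\operatorname{tr}\Delta''\le\tfrac14\|\Delta'\|_F^2+\tfrac12\operatorname{tr}\Delta''\le C\nu^2L^2/D .\qquad∎$$

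### B.4 Conclusion

**Part (1).** Suppose that $S<c\,d^{3/2}\sqrt{b'}/\ln d$, with $c$ small. Lemma 5 then gives $\mathrm{KL}(\mathbb P\|\mathbb Q_0)\le b'/100$ for every typical conditioning.

In the unconditioned experiment $\mathbb Q_0$, the decoder's input and the answers before the outlier is hit can be generated without $x_{t^*}$. So $\mathcal E$ has probability at most $T'2^{-b}=2^{-b'}$. By Markov's inequality, its conditional probability is at most $2^{-b'/2}$, except on conditionings of total probability $2^{-b'/2}$.

On the remaining typical conditionings, the data processing inequality gives
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q_0)+\ln2}{\ln(1/\mathbb Q_0(\mathcal E))}\le\frac{b'/100+\ln2}{(b'/2)\ln2}<0.1 .$$
Thus $\Pr(\mathcal E)\le0.05+2^{-20}+0.1$, which contradicts (8).

**Part (2).** The side information is a function of $x_1,\dots,x_n$. It is fixed by the conditioning, so Lemma 5 still applies. Suppose that $S<c\,d^{3/2}/\ln d$, with $c$ small. By Pinsker's inequality, $\mathbb P$ and $\mathbb Q_1$ are then within total variation $0.1$ for every typical conditioning.

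In the unconditioned experiment $\mathbb Q_1$, the index $t^*$ is independent of the decoder's entire run. So $\mathcal E$ has probability at most $h/n=o(1)$. Thus $\Pr(\mathcal E)\le0.05+0.1+o(1)$, which again contradicts (8). ∎
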